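# Exactly Optimal Bipartite $b$-Matching in MapReduce with Capacity Slack and Floating-Point Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalable algorithms for weighted $b$-matching give up optimality, and some also exceed the capacities slightly. We show that for bipartite graphs with floating-point weights the second concession is enough.

Suppose that every weight is a sum of at most $k$ signed powers of two, with exponents up to $L$. Our randomized algorithm raises each capacity $b(v)$ to at most $\lceil(1+\epsilon)b(v)\rceil$, and the total capacity by a factor of at most $1+\epsilon$. It returns a matching of *exactly* maximum weight for the new capacities, with prices that prove this. It takes $\mathrm{poly}(k,\log n,\log L,1/\epsilon)$ MapReduce rounds and that much work per edge, although the weights may range over a factor $2^L$. Without slack the problem is as hard as stable marriage, already for $k=1$. For arbitrary $L$-bit weights we obtain parallel time $\mathrm{poly}(\log n,\log L,1/\epsilon)$, but the work is then quasi-polynomial for fixed $\epsilon$.

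## 1. INTRODUCTION

A content platform must decide which items to show to which users. Users have limited attention, and no item should take over the audience. De Francisci Morales, Gionis, and Sozio [10] model this task as maximum-weight bipartite $b$-matching. They observe that exact algorithms do not scale to their graphs, and they design two MapReduce algorithms instead.

The first, GREEDYMR, obtains half of the optimum and may need linearly many rounds. The second, STACKMR, obtains a $\frac{1}{6+\epsilon}$ fraction of the optimum and exceeds capacities by a factor $1+\epsilon$. Its number of rounds is polylogarithmic in $n$ and proportional to $\log(w_{\max}/w_{\min})$. Its authors point out that small violations are harmless in their application.

Later work raised the approximation factor to $1-\epsilon$. Such a guarantee concerns only the total weight, so it says nothing about users whose scores are small. An optimal solution gives more: it comes with prices at which every user receives the items that he or she prefers. We ask whether the tolerated capacity violation can buy this exactness.

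For floating-point weights it can. The difficulty is the number of scales. Weights of exponential range can have linearly many scales that matter, and the decisions at each scale depend on those above it. Scaling algorithms visit them in turn. Our algorithm treats all of them at once.

The paper makes the following contributions.

- For bipartite graphs whose weights are sums of $k$ signed powers of two with exponents up to $L$, we compute an exact optimum, with prices, for capacities between $b$ and $\lceil(1+\epsilon)b\rceil$. Its weight is at least the optimum for $b$. The algorithm is randomized, and its rounds and work per edge are $\mathrm{poly}(k,\log n,\log L,1/\epsilon)$ (Theorem 1).
- The same holds with slightly lowered capacities. For ordinary matching, this gives an exact optimum after at most $\epsilon n$ nodes are discarded (Corollary 1).
- For arbitrary $L$-bit weights we obtain the same guarantees in parallel time $t=\mathrm{poly}(\log n,\log L,1/\epsilon)$, with work $2^t$ (Theorem 2).
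- The dependence on $1/\epsilon$ in Theorem 1 cannot be made polylogarithmic unless stable marriage is in RNC (Proposition 1).

## 2. RELATED WORK

Approximate weighted $b$-matching in MapReduce and related models is studied by Ahn and Guha [1], Harvey et al. [17], and Ghaffari et al. [15]. The first and third of these papers reach the factor $1-\epsilon$. Huang and Su [18] reach it for ordinary matching on a PRAM, in $\mathrm{poly}(\log n,1/\epsilon)$ time. None of these algorithms returns an exact optimum for nearby capacities.

Exact weighted matching is in RNC for polynomially bounded weights [22]. That algorithm uses determinants, and its work is polynomial in the largest weight itself. Scaling algorithms [13] spend a phase on each bit of the weights. With weights that are distinct powers of two, the problem includes lexicographically first maximal matching. Like stable marriage, this is complete for the class CC, which is conjectured not to lie in NC [8, 21]. We know of no earlier polylogarithmic-time algorithm with our guarantee for weights of exponential range.

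For stable matching, fast algorithms that leave few blocking pairs are known [5, 12, 24]. Nguyen and Vohra [23] perturb capacities to make stable solutions exist. We perturb them to gain speed.

Our proofs borrow several ideas. The $\ell_1$-nonexpansiveness of monotone conservative maps is classical [9], and appears for matching markets in [27]. Sequential polynomial-time algorithms for the associated fixed-point problems are recent [11, 28], and Fan and Kim [11] also refine a coarse model selectively. Doubling the allowance of an edge follows Clarkson [6] and Assadi [2]. Taking medians is suggested by median stable matchings [26]. Fixing edges of large reduced weight is due to Tardos [25]. Lemma 3 combines ball growing [3] with binary search, and is an offline analogue of decremental low-diameter decompositions [4].

## 3. PRELIMINARIES

### 3.1 The MapReduce model

We describe our algorithms for the CREW PRAM. A PRAM step with $p$ processors can be simulated in $O(\log_M p)$ MapReduce rounds with memory $M$ per machine, and with communication per round linear in the number of processors and memory cells [16]; see also [19]. We may take $M=n^\alpha$ for any fixed $\alpha>0$.

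### 3.2 Problem definition

Let $G=(T,C,E)$ be a bipartite graph of items and consumers. It has $m$ edges, and its node set $V=T\cup C$ consists of $n$ nodes, none isolated. Capacities $b(v)$ and weights $w(e)$ are positive integers. We write $b(S)=\sum_{v\in S}b(v)$, and we let $\chi(v)=1$ on $T$ and $\chi(v)=-1$ on $C$. Unmarked norms are $\ell_1$ norms.

Given prices $y$, the *surplus* of an edge is $r_e(y)=w(e)-\sum_{v\in e}y_v$. Prices $y\ge0$ *certify* a $b'$-matching $M$ if $r_e\ge0$ on $M$, $r_e\le0$ outside $M$, and every node of positive price has degree $b'(v)$. Then $M$ is optimal, because it attains the upper bound $\sum_vb'(v)y_v+\sum_e\max\{r_e,0\}$.

**Problem 1** *Given $G,w,b$ and $\epsilon\in(0,1]$, find integer capacities $b'$ with*
$$b(v)\le b'(v)\le\lceil(1+\epsilon)b(v)\rceil,\qquad b'(V)\le(1+\epsilon)b(V),$$
*a $b'$-matching, and prices that certify it.*

Except in Theorem 2, each weight is given as a sum of at most $k$ terms $\pm2^j$ with $0\le j\le L$. A quantity is *moderate* if it is at most a fixed polynomial in $k,\log n,\log L,1/\epsilon$. A procedure is *fast* if its time and its work per edge are moderate.

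We may assume that $\epsilon\le\frac12$ is a power of two. We may also cap $b$ at $4n$, since a node with that capacity will end with price zero and unchanged capacity. We multiply all weights by the least power of two $\Lambda>2(n+1)$. All prices will be integers.

**Networks.** A *network* is a subgraph of $G$, whose edges have capacity $u_e=1$, together with *half-edges*. A half-edge has one endpoint, an integer weight, and a capacity, and it counts as an edge. Every node $v$ has an *idle* half-edge of weight $0$ and capacity $5b(v)$. A *flow* satisfies $0\le x_e\le u_e$, and the *load* of $v$ is $x(v)=\sum_{e\ni v}x_e$.

**Definition 1 (Exact pairs)** *An edge is* violated *in $(x,y)$ if $r_e>0$ and $x_e<u_e$, or if $r_e<0$ and $x_e>0$. The pair is* exact *if no edge is violated. Its* error *for targets $c$ is $\sum_v|x(v)-c(v)|$.*

## 4. APPLICATION SCENARIOS

**Edge weights.** After a common scaling, floating-point scores with $p$-bit mantissas have $k\le p$. Exact dot products of such vectors with $d$ common terms have $k\le2pd$. The exponents enter our bounds only through their bit length.

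**Priorities.** Strict priority classes are expressed by the weights $2^{i\lceil\log_2(m+1)\rceil}$, so $k=1$ for any number of classes. This covers rank-maximal matchings. With one edge per class, the optimum is the greedy solution.

**Capacity constraints.** When capacities are estimates of activity, as in [10], Problem 1 applies directly. When they are hard limits, Corollary 1 applies.

## 5. ALGORITHMS

The algorithm maintains an exact pair and halves its error in each *phase*. A phase first calls SEARCH, which nearly meets the targets using prices from a finite set. This leaves some edges violated. REPAIR then reduces all violations to a negligible size while changing the loads only slightly.

### 5.1 Computing the set of candidate prices

Let $\kappa(y)$ be the number of changes between consecutive bits in the two's complement expansion of $y$. We store a number by its sign and the positions of these changes. Adding $\pm2^j$ flips one block of consecutive bits, so it raises $\kappa$ by at most $2$. The same bound holds for negation. Adding or subtracting a weight raises $\kappa$ by at most $2k$.

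Let $Z$ be the least power of two exceeding the absolute values of all weights and starting prices of a call. For $K\ge2$, the *candidates* are
$$X=\{y\in\mathbb Z:\ -Z\le y\le2Z,\ \kappa(y)\le K\}.$$
We never list $X$. There are $\sum_{l\le i}\binom jl$ ways to fill the last $j$ bits of a number using at most $i$ further changes. So the candidate of a given rank is found with one binary search per run of equal bits. Both this computation and $\log|X|$ are polynomial in $K$ and $\log\log Z$.

Let $\mathrm{gap}(y)$ be the distance from $y\in X$ to the next larger candidate, with $\mathrm{gap}(2Z)=0$. Fix a small power of two $\eta$. Call an integer $a$ *simple* if $\kappa(a)\le K-2\log_2(1/\eta)-4$.

**Lemma 1** *If $a$ is simple and $y\in X$, then $\mathrm{gap}(y)\le\max\{1,\eta|y-a|\}$.*

PROOF. Let $2^j$ be the largest power of two not exceeding the right side. The least number $a+i2^j$ above $y$ has $|i|\le2/\eta+1$. Hence it is a candidate, or it exceeds the candidate $2Z$. □

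### 5.2 The search algorithm

SEARCH performs a binary search on all prices simultaneously. It keeps a box of price ranks that contains a nearly balanced point. To halve the box, it solves a sequence of coarse problems and takes the coordinatewise median of their solutions. A nearly balanced point then exists on *both* sides of the median, and SEARCH keeps the smaller side. Appendix A gives the details and proves the following.

**Lemma 2** *Let $(x^0,y^0)$ be an exact pair in a network, with prices in $X$. Let $s,\delta\le1$ be powers of two, and let $\Gamma\ge s$ bound the error of the pair for targets $0\le c\le5b$. SEARCH deterministically returns a flow $x$, prices $y$ in $X$, targets $c'$, and a node set $S$ such that:*

*(a) $|c'(v)-c(v)|\le s\,b(v)$ for all $v$, and the error for $c'$ is at most $\delta\Gamma$;*

*(b) $b(S)\le2\Gamma/s$, and $y=y^0$ outside $S$;*

*(c) every violated edge has $|r_e(y)|\le\sum_{v\in e\cap S}\mathrm{gap}(y_v)$.*

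*It is fast if $K$, $\log\log Z$, $1/s$, $1/\delta$, and the bit lengths of flows, capacities, and targets are moderate.*

### 5.3 The repair algorithm

Increasing $K$ does not by itself remove violations. Adding a constant to the item prices of a group and subtracting it from the consumer prices changes no surplus inside the group. SEARCH may spend all $K$ bit changes on such a constant. REPAIR isolates these groups and pins each one to prices computed along walks.

**Parameters.** Let $\ell=\log_2(2n/\epsilon)$, and let $s=\Theta(\epsilon/\ell)$ be as in Section 5.4. We choose powers of two
$$h=\Theta(\ell^2/s),\quad R=\Theta(h\ell^2),\quad 1/\sigma=\Theta(R/s),\quad H=\Theta(R\ell^2/s),$$
in this order and with sufficiently large constants. Let $\eta$ be the largest power of two with $1/(64\eta hH)\ge20m(16h)^R$.

To *delete* a node is to set the flow on its edges to zero, and to ignore the node and these edges for the rest of the phase. This changes the load vector by at most twice the load of the node.

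**Lemma 3** *Consider a graph with $O(m)$ edges of nonnegative length on $A\cup\{\mathrm{root}\}$, where every node of $A$ is adjacent to the root. A fast procedure removes nodes of total capacity $O(b(A)\ell^2/H)$ and gives each remaining node a level $\theta_v$, so that:*

*(a) every edge from $v$ to the root, or to a remaining node of lower level, has length at least $\theta_v$;*

*(b) in the original graph, $v$ is joined to the root by a path of at most $H$ edges, each of length at most $\theta_v$.*

**Splitting.** After a call of SEARCH we *split* a set $A$ of nodes. Each $v\in A$ has some *reference values*, one of which is $0$. Join $v$ to the root by an edge of length $|y_v-a|$ for each reference value $a$. Give each edge of $G$ inside $A$ the length $|r_e|$. Apply Lemma 3 and delete the removed nodes.

Nodes with $\eta H\theta_v\le1$ become *frozen*. The other nodes form one *cluster* for each level $\theta$, with *radius* $\Omega=\theta/(32h)$ and *tolerance* $\nu=2\eta H\theta$. A node has the radius of its cluster, and frozen nodes have radius $0$.

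Before each call of SEARCH we raise $K$ so that the starting prices are candidates and the following numbers are simple: plus or minus any possible reference value, plus a signed sum of at most $H$ weights of $G$.

**Initialization.** REPAIR receives the output of SEARCH. It freezes the nodes outside $S$ and deletes the nodes of $S$ whose load exceeds $3b(v)$. It splits the rest of $S$. The reference values of $v$ are $0$ and the numbers $w(uv)-y^0_u$ for neighbors $u\notin S$.

**Steps.** An edge is *internal* if it has two endpoints in the same cluster. It is *close* if moreover $|r_e|\le4\Omega$. A *short walk* consists of at most $h$ close edges, possibly none. The *value* of a walk adds $w(e)$ for each move to an item and subtracts $w(e)$ for each move to a consumer. For a walk from $u$ to $v$ and any prices $y$,
$$\bigl|\chi(v)y_v-\chi(u)y_u-\text{value}\bigr|\le\sum_{e\text{ on the walk}}|r_e(y)|.\tag{1}$$

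REPAIR performs $R$ steps. In each step it picks one of three operations uniformly at random and applies it to every cluster $A$.

*Cut.* Apply the procedure of Linial and Saks [20] to the close edges. It removes each node with probability $O(\ell/h)$, and any two nodes in a remaining component were at distance at most $h$. Accept the outcome if the removed capacity is at most twice this bound on its expectation, and every component has capacity at most $0.999\,b(A)$. In that case delete the removed nodes and make each component a cluster, with the same radius and tolerance. Otherwise do nothing.

*Shrink.* Divide the radius by $16h$.

*Resolve.* This operation has three parts.

1. Pick $z\in A$ with probability proportional to $b(z)$. For each $v\in A$, sample $\Theta(\log n)$ uniform short walks from $z$ to $v$, and let $\mu_v$ be a median of their values. Define $\pi_v$ by $\chi(v)\pi_v=\chi(z)y_z+\mu_v$. If there is no such walk, or if $|\pi_v-y_v|>\Omega/4$, set $\pi_v=y_v$.
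2. Form the network on $A$ with the internal edges, the idle half-edges, and a *pin* at each $v$. The pin is a half-edge of weight $\pi_v$ and capacity $2\sigma b(v)$. The target of $v$ is its present load on internal and idle edges, plus $\sigma b(v)$. Run SEARCH from the zero flow, with all prices equal to the least power of two above all weights. Use $\Gamma=5b(A)$, and $\sigma^2/8$ in place of both $s$ and $\delta$. Adopt the resulting flow and prices, and discard the pins.
3. Delete every node whose price moved by more than $\Omega$, or whose load in this network missed its target by more than $\sigma b(v)$. Split the remaining nodes, with reference values $0$ and $\pi_v$.

Appendix B proves the following.

**Lemma 4** *Suppose that $c'\le2b$. REPAIR changes the load vector by at most $6\delta\Gamma+\frac s8b(S)$. With probability at least $1-2^{-10\ell}$ no cluster remains, and then every violated edge has $|r_e|\le2$.*

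### 5.4 The complete algorithm

We start with the zero flow, a uniform power-of-two price above all weights, targets $c=(1+\epsilon/2)b$, and $\Gamma=2b(V)$. We run $P=\lceil\log_2(8b(V)/\epsilon)\rceil$ phases. Let $s$ be the largest power of two not exceeding $\epsilon/(4P)$.

A phase calls SEARCH with $\delta=1/32$, and then REPAIR. It reports failure if a cluster remains. Otherwise it restores the deleted nodes, at a power-of-two price just high enough to make all their surpluses negative. It rounds the prices to multiples of $\Lambda$ so that the pair becomes exact, replaces $c$ by $c'$, and halves $\Gamma$. After the last phase the flow is rounded to an integral one. Appendix C describes both roundings and proves the next three results.

**Theorem 1** *Suppose that each weight of the bipartite graph is given as a sum of at most $k$ terms $\pm2^j$, $0\le j\le L$. A randomized algorithm solves Problem 1 in $t=\mathrm{poly}(k,\log n,\log L,1/\epsilon)$ parallel time and $mt$ work. Bounds of the same form hold for rounds and total communication in MapReduce, with memory $n^\alpha$ per machine. The algorithm reports failure with probability at most $1/n$, and is otherwise correct.*

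**Corollary 1** *Theorem 1 also holds if Problem 1 instead requires $\lfloor(1-\epsilon)b(v)\rfloor\le b'(v)\le b(v)$ and $b'(V)\ge(1-\epsilon)b(V)$.*

**Theorem 2** *For arbitrary $L$-bit weights, both versions of Problem 1 can be solved on a randomized PRAM in time $t=\mathrm{poly}(\log n,\log L,1/\epsilon)$ with work $2^t$, with the same failure guarantee.*

The slack is needed, unless a well-known conjecture fails.

**Proposition 1** *If Problem 1 with $k=1$ and $b\equiv1$ can be solved in randomized time $\mathrm{poly}(\log n,\log L,\log(1/\epsilon))$ with polynomial work, then $\mathrm{CC}\subseteq\mathrm{RNC}$.*

PROOF. Taking $\epsilon=1/(2n)$ forces $b'=b$. If the $i$-th edge has weight $2^{m-i}$, the optimum is the lexicographically first maximal matching. Computing it is CC-complete on bipartite graphs [8, 21]. □

### 5.5 Adaptation in MapReduce

The algorithm uses arithmetic at nodes and edges, sums, sorting, list ranking, and graph searches of moderate depth. Uniform short walks are sampled by counting the walks of each length from $z$ and tracing them backwards. Clusters are disjoint and are processed in parallel.

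It remains to check the size of the numbers. There are at most $P(R+1)$ successive calls of SEARCH. Each raises $K$ by an additive $O((h+H)k+\log(1/\eta)+\log n)$, where the last term covers the rounding of prices. Each raises the largest $Z$ by at most a constant factor, and adds moderately many bits to the flows. So every call is fast, and so is the whole algorithm. The simulation of Section 3.1 gives the MapReduce bounds.

## 6. CONCLUSIONS

For bipartite graphs with floating-point weights, a small capacity slack permits exact optimality in polylogarithmically many rounds and near-linear work, provided that mantissas and exponents have polylogarithmically many bits. The polynomials in our bounds have high degree, and we report no experiments.

For arbitrary weights we do not achieve polynomial work. The only obstacle is that we cannot search the short signed sums of weights without listing them. We also leave open non-bipartite graphs, and slack on one side only.

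# APPENDIX

## A. ANALYSIS OF THE SEARCH ALGORITHM

### A.1 Models and equilibria

Let $\varphi(0)<\dots<\varphi(N-1)$ be the candidates, and extend $\varphi$ by constants beyond both ends. Write $y^0_v=\varphi(i_v)$. Each node has a real *position* $\xi_v\in[-N,N]$, and $[\xi_v]$ denotes its truncation to $[-1,1]$. An integer position stands for the price $\varphi(i_v+\xi_v-[\xi_v])$. Thus $-1$, $0$, and $1$ all stand for $y_v^0$.

At integer positions, let $f_e$ be $u_e$, $x_e^0$, or $0$, according as the surplus is positive, zero, or negative. Extend $f_e$ by multilinear interpolation. These functions have three properties:

- they are continuous, nonnegative, and nonincreasing in each position;
- they do not change while one position varies within $[-1,1]$;
- $f_e(0)=x_e^0$.

Any family of edge functions with these properties is a *model*, and this one is the *fine model*. Its functions are $U$-Lipschitz in each position, where $U$ is the largest edge capacity. The *excess* in a model is
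$$g_v(\xi)=\sum_{e\ni v}f_e(\xi)-c(v)-s\,b(v)[\xi_v].$$

An *orientation* of $(\xi,\xi')$ is a vector $o$ of signs $\pm1$ with $o_v(\xi_v-\xi'_v)\ge0$. In every model,
$$\sum_vo_v\bigl(g_v(\xi)-g_v(\xi')\bigr)\le-s\sum_vb(v)\bigl|[\xi_v]-[\xi'_v]\bigr|.\tag{2}$$
Indeed, an edge whose endpoints have opposite signs contributes zero, and any other edge contributes at most zero.

Let $S(\xi)=\{v:|\xi_v|>1\}$. With $x=f(\xi)$, define
$$\mathrm{vol}(\xi)=\sum_vb(v)\bigl|[\xi_v]\bigr|+\sum_{v\in S(\xi)}\bigl(x(v)+x^0(v)\bigr).$$
Only edges touching $S(\xi)$ can have $x_e\ne x_e^0$, so $\|x-x^0\|\le\mathrm{vol}(\xi)$. Apply (2) with $\xi'=0$, and use $x(v)\le6b(v)+|g_v(\xi)|$ and $\|g(0)\|\le\Gamma$. This gives
$$b(S(\xi))\le\frac{\Gamma+\|g(\xi)\|}{s},\qquad\mathrm{vol}(\xi)=O\!\left(\frac{\Gamma+\|g(\xi)\|}{s}\right).\tag{3}$$

A point $\xi$ of a box $Q$ is a *$d$-equilibrium* if $g_v(\xi)>d_v$ only when $\xi_v$ is at its upper end, and $g_v(\xi)<d_v$ only when it is at its lower end. One exists, by Brouwer's theorem applied to $\xi\mapsto\mathrm{proj}_Q(\xi+g(\xi)-d)$. It minimizes $\|g-d\|$ over $Q$: in (2) we may take $o_v=\mathrm{sign}(g_v(\xi)-d_v)$ wherever this is nonzero.

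In the fine model, $g_v\ge0$ at $\xi_v=-N$ because the idle edge is full. Also $g_v\le0$ at $\xi_v=N$ because all surpluses at $v$ are negative. So a $0$-equilibrium of the full box has $g=0$.

It suffices to find $\xi$ with $\|g(\xi)\|\le\delta\Gamma$ in the fine model. We then return $x=f(\xi)$, the prices at $\lfloor\xi\rfloor$, the targets $c'(v)=c(v)+s\,b(v)[\xi_v]$, and $S=S(\xi)$. Part (a) of Lemma 2 is immediate, and (b) follows from (3). If $|r_e|$ exceeds the bound in (c), the surplus has the same strict sign at all corners used in the interpolation, so $e$ is not violated.

### A.2 Coarse models

Let $Q$ be a box whose $0$-equilibrium $\xi^*$ in the fine model has excess $g^*$ with $\|g^*\|\le\Gamma$. Fix $\beta\le\frac14$. Let $m'$ be the number of edges of the network, and let $\tau$ be the largest power of two with $4m'U\tau\le\beta s$. Set $D=\lceil\log_2(2NU/\tau)\rceil+1$ and $J=\Theta(D/(\beta s))$, with a large constant.

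Each edge has an *allowance* $q_e$, initially $\tau$. Each node has a *grid*, initially consisting of $\pm1$, $\pm N$, and those ends of its side of $Q$ that lie outside $[-1,1]$. Trial $j=1,\dots,J$ proceeds as follows.

1. Form the *coarse model* that interpolates $\min\{f_e,x_e^0+q_e\}$ multilinearly on the grids. Let $g^j$ be its excess.
2. Find a $d^j$-equilibrium $\xi^j$ of $Q$ in this model, for some $d^j$ with $\|d^j\|\le\beta\Gamma$. Let $x^j$ be its flow.
3. The *cell* of $v$ is the smallest interval with grid endpoints that contains $\xi_v^j$; it may be a point. Double $q_e$ if $f_e>x_e^0+q_e$ at the upper ends of the cells. Add the midpoint of each cell to its grid, unless the cell is $[-1,1]$.

An edge whose allowance is doubled has $x^j_e=x_e^0+q_e$, with $q_e$ taken before the doubling.

**Lemma 5** *Part 2 of a trial is fast if $1/\beta$ is moderate.*

PROOF. Move each coordinate of $\xi^*$ in $S(\xi^*)$ up to the nearest grid point. The result lies in $Q$ and has the same truncations. Its coarse flow is at most $f(\xi^*)$, with equality on edges not touching $S(\xi^*)$. Its coarse excess therefore has norm at most $\Gamma+2\,\mathrm{vol}(\xi^*)=O(\Gamma/s)$.

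Hence every coarse $d$-equilibrium with $\|d\|\le\Gamma$ has excess of norm $O(\Gamma/s)$, and volume $O(\Gamma/s^2)$ by (3). A trial increases $\|q\|$ by at most $\|x^j-x^0\|$. By induction, $\|q\|=O(J\Gamma/s^2)$.

Rescale each coordinate so that consecutive grid points are at distance $1$, and call the new coordinates $\zeta$. Put
$$\omega_v=2b(v)+\sum_{e\ni v}(x_e^0+q_e),\qquad\|\zeta\|_\omega=\sum_v\omega_v|\zeta_v|.$$
Raising $\zeta_v$ by $a$ lowers $g^j_v$ by some $a'\le\omega_va$. It changes the other excesses by at most $a'$ in total. So $\zeta\mapsto\zeta+g^j(\zeta)/\omega$ is nonexpansive in this norm. Let $\zeta^\circ$ be the point of $Q$ nearest to position $0$. Then
$$F(\zeta)=\mathrm{proj}_Q\bigl((1-\gamma)(\zeta+g^j(\zeta)/\omega)+\gamma\zeta^\circ\bigr)$$
is a $(1-\gamma)$-contraction.

Let $\bar\zeta$ be a coarse $0$-equilibrium. Then $\|F(\bar\zeta)-\bar\zeta\|_\omega\le\gamma\|\bar\zeta-\zeta^\circ\|_\omega$. So the fixed point of $F$ is within $2\|\bar\zeta-\zeta^\circ\|_\omega$ of $\zeta^\circ$.

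We have $\omega_v\le7b(v)+|g_v(0)|+\sum_{e\ni v}q_e$ and $|\bar\zeta_v-\zeta_v^\circ|=O(J)$. If the position of $v$ at $\bar\zeta$ lies in $[-1,1]$, then $|\bar\zeta_v-\zeta_v^\circ|$ is at most its absolute value. The bounds on the volume and on $\|q\|$ now give $\|\bar\zeta-\zeta^\circ\|_\omega=O(J^2\Gamma/s^2)$.

Choose $\gamma=\Theta(\beta s^2/J^2)$ with a small constant. Iterate $F$, rounding before each projection. Suppose that the last iteration leads from $\zeta$ to $\zeta'$ with rounding error $\varrho$. By the definition of the projection, $\zeta'$ is a $d$-equilibrium for
$$d=g^j(\zeta')-g^j(\zeta)+\omega(\zeta'-\zeta)+\frac{\omega\bigl(\gamma(\zeta'-\zeta^\circ)-\varrho\bigr)}{1-\gamma}.$$
At the fixed point, without rounding, this has norm at most $\beta\Gamma/2$. Moderately many iterations and bits therefore give $\|d\|\le\beta\Gamma$. □

The next lemma says that, on average, the coarse solutions can be compared with every point of the fine model.

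**Lemma 6** *For every $\xi\in Q$ there are numbers $\Delta_1(\xi),\dots,\Delta_J(\xi)$, with average at most $\beta(\|g(\xi)\|+4\Gamma)$, such that for every orientation $o$ of $(\xi,\xi^j)$ and every $\lambda\in[-1,1]$,*
$$\sum_v\bigl(o_v+\lambda\chi(v)\bigr)\bigl(g_v(\xi)-g_v^j(\xi^j)\bigr)\le\Delta_j(\xi).$$

PROOF. Let $x=f(\xi)$. The truncation terms contribute at most zero. An edge contributes $x_e-x_e^j$ times a coefficient in $[-2,2]$. The coefficient is positive only if all its endpoints have $o_v=1$, and negative only if all have $o_v=-1$.

Call $v$ *unresolved* in trial $j$ if its cell is not $[-1,1]$, is longer than $\tau$, and contains $\xi_v$ in its interior. Consider an edge with no unresolved endpoint.

- If its coefficient is negative, then $x_e\ge f_e(\text{lower ends})-2U\tau\ge x_e^j-2U\tau$.
- If it is positive and $q_e$ is not doubled, then $x_e\le f_e(\text{upper ends})+2U\tau\le x_e^j+2U\tau$.
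- If it is positive and $q_e$ is doubled, then $x_e-x_e^j\le|x_e-x_e^0|$.

So we may take
$$\Delta_j(\xi)=2\sum_{v\text{ unresolved}}\bigl(x(v)+x^j(v)\bigr)+2\sum_{e\text{ doubled}}|x_e-x_e^0|+4m'U\tau.$$
An unresolved node lies in $S(\xi)$. Its position $\xi_v^j$ is not an end of its side of $Q$, so $x^j(v)\le6b(v)+|d_v^j|$. A node is unresolved at most $D$ times, because each time the cell around $\xi_v$ is bisected. An allowance is doubled at most $D$ times. The average is thus at most $O(D/J)\,\mathrm{vol}(\xi)+3\beta\Gamma$, and (3) completes the proof. □

### A.3 Halving the box

Let $\mu_v$ be a median of $\xi_v^1,\dots,\xi_v^J$. Define
$$Q^\pm=\{\xi\in Q:\ \pm\chi(v)(\xi_v-\mu_v)\ge0\text{ for all }v\}.$$

**Lemma 7** *Each of $Q^+$ and $Q^-$ contains a point with $\|g\|\le\|g^*\|+76\beta\Gamma$.*

PROOF. We first compare $\xi^*$ with $\xi^j$. If $\xi_v^*>\xi_v^j$, then $g_v^*\ge0$ and $g_v^j(\xi^j)\le d_v^j$. The opposite case is symmetric, and at a tie we may choose $o_v$ freely. So some orientation satisfies
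$$o_v\bigl(g_v^*-g_v^j(\xi^j)\bigr)\ge|g_v^*-g_v^j(\xi^j)|-2|d_v^j|$$
for all $v$. By Lemma 6 with $\lambda=0$, the average of $\|g^*-g^j(\xi^j)\|$ is at most $7\beta\Gamma$.

Let $\xi$ be a $g^*$-equilibrium of $Q^+$ in the fine model, and put $\rho=g(\xi)-g^*$. For any orientations $o^j$ of $(\xi,\xi^j)$, Lemma 6 and the bound just proved give
$$\frac1J\sum_j\sum_v\bigl(o_v^j-\tfrac12\chi(v)\bigr)\rho_v\le\beta(\|\rho\|+19\Gamma).$$
If $\chi(v)\rho_v>0$, then $\xi_v$ is at the end of $Q$ in the direction of $\rho_v$. We may take $o_v^j=\mathrm{sign}(\rho_v)$ for all $j$. If $\chi(v)\rho_v<0$, then $\xi_v=\mu_v$, and we may do so for at least half of the $j$. In both cases $v$ contributes at least $|\rho_v|/2$. Hence $\|\rho\|\le76\beta\Gamma$. For $Q^-$, replace $\chi$ by $-\chi$. □

PROOF OF LEMMA 2. Start from the full box. Repeatedly keep whichever of $Q^+$ and $Q^-$ has the smaller sum of side lengths. This sum at least halves each time. The fine excess has an $\ell_1$ Lipschitz constant polynomial in $n$. So after $I=O(\log(nN/(\delta s)))$ halvings it varies by at most $\delta\Gamma/2$ over the box. With $\beta=\delta/(152I)$, Lemma 7 keeps $\|g^*\|\le\delta\Gamma/2$ throughout. Any corner of the last box is then as required. Each halving adds moderately many bits to the positions. □

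## B. ANALYSIS OF THE REPAIR ALGORITHM

### B.1 Levels

PROOF OF LEMMA 3. Let $\lambda_1<\dots<\lambda_p$ be the distinct lengths. We keep the nodes in groups labeled by disjoint index intervals, starting with one group $[1,p]$. For a node of group $[i,j]$ we maintain two facts. It has a path to the root with all lengths at most $\lambda_j$. Its edges to the root and to lower groups have length at least $\lambda_i$.

Process all groups with $i<j$ in parallel, and let $l=\lfloor(i+j)/2\rfloor$. Search the group breadth-first from the root and the lower groups, using edges of length at most $\lambda_l$. Among the first $\Theta(H/\ell)$ layers, remove one of least capacity. The earlier layers form the group $[i,l]$. All other remaining nodes form the group $[l+1,j]$.

Both facts are preserved. The paths grow by $O(H/\ell)$ edges, and an $O(\ell/H)$ fraction of the capacity is removed. After $O(\ell)$ repetitions every label is some $[i,i]$, and we set $\theta_v=\lambda_i$. □

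### B.2 Invariants and losses

We show that the following hold after $j$ steps.

- **(I1)** A violated edge is either internal with $|r_e|\le\nu$, or has only frozen endpoints and $|r_e|\le2$.
- **(I2)** A non-internal edge with an endpoint in a cluster has $|r_e|>2\sum_{v\in e}\Omega_v$.
- **(I3)** Every cluster has $\nu\ge2$ and $\Omega\ge20m(16h)^{R-j}\nu$. Its nodes have load at most $(3+2\sigma j)b(v)\le4b(v)$.

Consider a split. By Lemma 3(b), $y_v$ is within $H\theta_v$ of a simple number. Lemma 1 gives $\mathrm{gap}(y_v)\le\max\{1,\eta H\theta_v\}$. Take an edge of the network just searched, other than a pin, that touches the split set. Let $v$ be its endpoint of highest level in that set.

If $v$ is frozen, a violation is at most $2$, by Lemma 2(c). Otherwise a violation is at most $\nu<\theta_v$, whereas a non-internal edge has $|r_e|\ge\theta_v>4\Omega_v$ by Lemma 3(a). This proves (I1) and (I2) for these edges. In the initialization, edges that avoid $S$ are not violated. New clusters have $\Omega/\nu=1/(64\eta hH)$, as (I3) requires.

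Cut and Shrink preserve the invariants directly. In Resolve, a surviving node moves by at most $\Omega$, and its load grows by at most $2\sigma b(v)$. Its new level is at most its distance from $\pi_v$, which is at most $5\Omega/4$. So its new radius is at most $\Omega/2$. An edge of $G$ that satisfied the inequality in (I2) therefore keeps its sign and still satisfies it. This completes the induction. It also shows that no edge ever becomes close after the initialization.

**Lemma 8** *Let $y$ and $y'$ be the prices on a cluster $A$ before and after the call of SEARCH in Resolve.*

*(a) The nodes with $|y'_v-y_v|>\Omega$ have total capacity at most $2\sigma b(A)$.*

*(b) The nodes with $\chi(v)(y'_v-\pi_v)>1$ have total capacity at most $0.6\,b(A)$. So do those with $\chi(v)(y'_v-\pi_v)<-1$.*

PROOF. Let $x,x'$ be the old and new flows on internal and idle edges. Let $p_v$ be $\sigma b(v)$ minus the flow on the pin, so $|p_v|\le\sigma b(v)$. By Lemma 2(a),
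$$\sum_{v\in A}|x'(v)-x(v)-p_v|\le\sigma^2b(A).\tag{4}$$
The weight of every half-edge is simple. By Lemmas 1 and 2(c), a violated half-edge therefore has $|r_e(y')|\le1$. In particular, $\chi(v)(y'_v-\pi_v)>1$ implies $\chi(v)p_v=\sigma b(v)$.

Put $a_v=\chi(v)(y'_v-y_v)$. For $|\alpha|\le\Omega$, let $W=\{v\in A:a_v>\alpha\}$. We examine each edge's contribution to
$$\sum_{v\in W}\chi(v)\bigl(x'(v)-x(v)\bigr).\tag{5}$$

The idle edge at $v$ was not violated and had $|y_v|>2\Omega$. Its flow can rise only if the price falls by more than $2\Omega-1$, and can fall only if the price rises by that much. A positive contribution would force $a_v<-\Omega$, which is impossible in $W$.

An internal edge $uv$ contributes only if $\alpha$ lies between $a_u$ and $a_v$. Its surplus changes by $\Delta=|a_u-a_v|$. Its contribution is positive only if its flow and its surplus change in opposite directions. In that case $\Delta$ is at most the sum of the old and new bounds on violations. Both endpoints have $|y'-\pi|\le5\Omega/4+\Delta$, so
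$$\Delta\le\nu+2+2\eta(5\Omega/4+\Delta).$$
By (I3) and $\eta\le1/(20m)$, this gives $\Delta\le4\nu+5\eta\Omega<\Omega/(2m)$.

Thus the values of $\alpha$ with a positive contribution have total measure less than $\Omega/2$. Each of $[\Omega/2,\Omega]$ and $[-\Omega,-\Omega/2]$ contains an $\alpha$ for which (5) is at most zero. For such $\alpha$, (4) gives
$$\sum_{v\in W}\chi(v)p_v\le\sigma^2b(A).$$

Let $B$ be the first set in (b), and recall that $|\pi_v-y_v|\le\Omega/4$. For the positive $\alpha$ we have $W\subseteq B$, so $b(W)\le\sigma b(A)$. For the negative $\alpha$ we have $B\subseteq W$, so $b(B)-b(A\setminus B)\le\sigma b(A)$. Replacing $\chi$ by $-\chi$ gives the other halves of (a) and (b). □

We now add up the changes of the load vector. A node deleted for overload in the initialization has load less than three times its error. These deletions cost at most $6\delta\Gamma$.

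By (4), the nodes that miss their target by more than $\sigma b(v)$ in Resolve have capacity at most $\sigma b(A)$. Together with Lemma 8(a), (4), and (I3), this shows that Resolve costs $O(\sigma b(A))$ before its split. A split costs $O(b(A)\ell^2/H)$. An accepted Cut costs $O(b(A)\ell/h)$, and each node takes part in $O(\ell)$ accepted Cuts. These costs total
$$O\bigl(R\sigma+R\ell^2/H+\ell^2/h\bigr)\,b(S)\le\tfrac s8b(S),$$
which proves the first claim of Lemma 4.

### B.3 Termination

Fix a cluster $A$ at the start of a step. Measure its nodes by $b/b(A)$, and its ordered pairs by the product measure. A pair *advances* if after the step it is not in a common cluster, or if it had short walks and loses at least a third of them.

**Lemma 9** *With probability at least $1/6$, pairs of measure at least $1/400$ advance.*

PROOF. Short walks refer to the start of the step. Let $\tilde y$ be any integer prices on $A$. A pair is *$(\tilde y,\lambda)$-tight* if more than two thirds of its short walks use only edges with $|r_e(\tilde y)|\le\lambda$. In particular it has a short walk. Call $\tilde y$ *$\lambda$-coherent* if the tight pairs have measure at least $0.99$.

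*Case 1: the pairs without short walks have measure at least $1/400$.* No component produced by Cut contains such a pair. So every component has measure at most $\sqrt{1-1/400}<0.999$. By Markov's inequality, Cut is accepted with probability at least $1/2$, and then all these pairs advance.

*Case 2: Case 1 fails, and $y$ is not $\Omega/(4h)$-coherent.* After Shrink, edges with $|r_e|>\Omega/(4h)$ are no longer close. So pairs of measure at least $1/100-1/400$ advance.

*Case 3: neither case applies.* We show that Resolve succeeds with probability at least $3/4$. Let $\lambda^\circ\ge0$ be the least integer for which some $y^\circ$ is $\lambda^\circ$-coherent. Fix such a $y^\circ$ before any random choice. By Markov's and Hoeffding's inequalities, the following all hold with probability at least $3/4$.

- The nodes $v$ for which $(z,v)$ is $(y^\circ,\lambda^\circ)$-tight have measure at least $0.9$.
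- The nodes $v$ for which $(z,v)$ is $(y,\Omega/(4h))$-tight have measure at least $0.9$.
- For every $v$ with short walks from $z$, at least a third of them have value at most $\mu_v$, and at least a third have value at least $\mu_v$.

By the third fact, any interval containing the values of more than two thirds of these walks contains $\mu_v$. By (1), a node in the second set keeps the $\pi_v$ computed from $\mu_v$. On the intersection of the two sets, $\chi(v)(\pi_v-y_v^\circ)$ is within $h\lambda^\circ$ of a constant.

Suppose that the advancing pairs have measure less than $1/400$. Then pairs of measure above $0.995$ have short walks, stay in a common cluster, and keep more than two thirds of those walks. The largest new cluster $A'$ has measure above $0.995$, and the other new clusters contain pairs of measure below $0.005^2$. Let $\Omega'$ be the radius of $A'$. Then $y'$ is $\lambda$-coherent for $\lambda=4\Omega'$, and so $\lambda^\circ\le\lambda$.

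Pairs of measure at least $0.98$ are tight for both $y'$ and $y^\circ$. Each of them has a walk that is tight for both. By averaging, some node forms such pairs with nodes of measure at least $0.98$. On these nodes, (1) shows that $\chi(v)(y'_v-y_v^\circ)$ is within $2h\lambda$ of a constant.

Hence $\chi(v)(y'_v-\pi_v)$ is within $3h\lambda$ of a constant on a set of measure at least $0.78$. By Lemma 8(b), this set contains a node where that quantity is at most $1$, and a node where it is at least $-1$. Throughout the set, therefore,
$$|y'_v-\pi_v|\le6h\lambda+1<32h\Omega'.$$
The set meets $A'$. But every node of $A'$ has $|y'_v-\pi_v|\ge\theta_v=32h\Omega'$, by Lemma 3(a). This is a contradiction. □

For a pair in a common cluster with $t$ short walks, let $\psi=1$ if $t=0$, and $\psi=2+\log_{3/2}t$ otherwise. Let $\psi=0$ for all other pairs. Then $\psi=O(h\ell)$, it never increases, and it falls by at least $1$ when the pair advances.

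By Lemma 9, each step multiplies the expectation of $\sum_{u,v}b(u)b(v)\psi(u,v)$ by at most $1-1/O(h\ell)$. This sum starts at $2^{O(\ell)}$. It is at least $1$ while any cluster remains, since it includes the pairs $(v,v)$. After $R$ steps it is therefore zero with probability at least $1-2^{-10\ell}$. Invariant (I1) now completes the proof of Lemma 4. □

## C. ANALYSIS OF THE COMPLETE ALGORITHM

**Rounding the prices.** After a successful REPAIR all violations are at most $2$. Put $Y_v=\chi(v)y_v$, and give every idle edge a common second endpoint with $Y=0$. Each surplus then has the form $w(e)-(Y_u-Y_v)$, where $\Lambda$ divides $w(e)$.

Since $\Lambda>2(n+1)$, there is an integer $\alpha\in[0,\Lambda)$ such that none of the $n+1$ numbers $Y_v+\alpha$ is congruent to $-1$ or $-2$ modulo $\Lambda$. Replace $Y_v$ by $\Lambda\lfloor(Y_v+\alpha)/\Lambda\rfloor$. The extra endpoint stays at $0$. Nonnegative surpluses stay nonnegative, and nonpositive ones stay nonpositive. A surplus of absolute value at most $2$ becomes $0$, by the choice of $\alpha$. So the new pair is exact.

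PROOF OF THEOREM 1. The targets move by at most $Ps\,b\le\epsilon b/4$ in total, so they stay below $2b$. By Lemmas 2 and 4, a successful phase ends with an exact pair of error at most $7\Gamma/32+\Gamma/4\le\Gamma/2$. All phases succeed with probability at least $1-1/n$. The final error is at most $\epsilon/4$. Hence
$$b(v)\le x(v)\le(1+\epsilon)b(v)\qquad\text{for every }v.$$
No idle edge is full, so $y\ge0$. Let $d_v$ be the load of $v$ on edges of $G$. If $y_v>0$, the idle edge is empty and $d_v\ge b(v)$.

We round the flow on $G$ one bit at a time, by Euler partitions [7, 14]. Suppose that all values are multiples of $2^{-i}$, with $i\ge1$. At each node, pair up the edges that carry odd multiples, leaving at most one unpaired. This partitions these edges into trails, and the closed trails have even length. Add and subtract $2^{-i}$ alternately along each trail.

A load changes only if it is an odd multiple of $2^{-i}$, and then it changes by $2^{-i}$. So it stays in $[\lfloor d_v\rfloor,\lceil d_v\rceil]$. On these intervals, $\sum_v\max\{\text{load}(v)-b(v),0\}$ is an affine function of the flow. On each trail, choose the alternation that does not increase it.

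Let $M$ be the resulting edge set, and put $b'(v)=\max\{b(v),\deg_M(v)\}$. Both bounds of Problem 1 hold. Only fractional edges were changed, and they have surplus zero. Every node of positive price has degree $b'(v)$. So $y/\Lambda$ certifies $M$ for the original weights. The resource bounds were checked in Section 5.5. □

PROOF OF COROLLARY 1. Start from the targets $(1-\epsilon/2)b$. The final loads then lie between $(1-\epsilon)b$ and $b$. Round without increasing $\sum_{v:y_v>0}(b(v)-\text{load}(v))$. Put $b'(v)=\deg_M(v)$ if $y_v>0$, and $b'(v)=b(v)$ otherwise. □

PROOF OF THEOREM 2. All prices, and all simple numbers used in the analysis, have at most $L'=L+\mathrm{poly}(\log n,1/\epsilon)$ bits. Redefine $\kappa(y)$ as the least number of terms, each of the form $\pm w(e)$ or $\pm2^j$ with $j\le L'+3$, that sum to $y$. The growth bounds for $\kappa$ in Section 5.1 now hold with $k=1$. The analysis used only those bounds and the ability to find a candidate by rank. List and sort all sums of at most $K$ such terms. There are $(m+L')^{O(K)}$ of them, and $K=\mathrm{poly}(\log n,1/\epsilon)$. This gives the stated time and work. □
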